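\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{The cost of an exact universal bound for adjusted composite likelihoods of a scalar parameter:\\ a sharp cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real likelihood ratio favours a false value by a factor $k$ with probability at most $1/k$, however studies are stopped and however many are pooled. The robustly adjusted composite likelihood of Baskurt and Strug has large sample guarantees only. We determine how much information must be given up to recover the exact bound. The setting is a scalar parameter, a smooth and strictly concave composite log-likelihood, and independent, identically distributed families with finitely many configurations, all of positive probability. Information is the expected curvature of the log evidence curve. We prove two results. (1) Every twice differentiable evidence curve with the exact bound falls short of the Godambe information by at least $\{(3\gamma/2)^{4/3}-o(1)\}n^{1/3}$ families out of $n$, for infinitely many $n$. This holds at every distribution of the data; $\gamma$ is an explicit measure of how hard the adjustment factor is to estimate. (2) A single curve has the exact bound, and attains both this constant and the bump function at every distribution with $\gamma>0$. For the prevalence of a binary trait in sibships, $\gamma^2$ is the kurtosis of the number affected, minus its squared skewness, minus one.
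\end{abstract}

\section{Introduction}

In a family study of a binary trait, the marginal risk is usually easy to model and the dependence between relatives is not. Baskurt and Strug (2016) proposed measuring evidence in such studies by a composite likelihood raised to the power $a/b$ of Royall and Tsou (2003). They proved that the adjusted curve eventually supports the true value over any fixed false one, and that its probability of misleading evidence converges to the bump function. They named the reliance on large samples as a limitation, and suggested a jackknife correction. They also recommended replication as the way to control error across many markers.

These remarks raise the question of how close to a real likelihood an adjusted composite likelihood can be brought. We first recall the property that is at stake.

\subsection{The universal bound in the likelihood paradigm}

For a correctly specified likelihood with true value $\theta_0$,
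\begin{equation}\label{eq:ub}
P\{L(\theta)/L(\theta_0)\ge k\}\le 1/k\qquad(k>1).
\end{equation}
This is the universal bound (Royall, 1997, 2000). It survives optional stopping (Robbins, 1970) and the multiplication of curves from independent studies. Requiring both amounts to requiring that every ratio of two points on the curve be an e-process for the value in its denominator. See Gr\"unwald et al.\ (2024) for e-values, and Chugg et al.\ (2026) for their relation to likelihoods as evidence.

Several methods give finite sample guarantees without a full likelihood. Nguyen (2020) extends the universal inference of Wasserman et al.\ (2020) to composite likelihoods. Waudby-Smith and Ramdas (2024) and Wang and Ramdas (2026) use a separate e-process for each null value. These methods do not ask for one curve all of whose ratios obey \eqref{eq:ub}. Dey et al.\ (2024) come closest to the power adjustment. They obtain e-processes from a loss function when the power lies below a threshold determined by the unknown distribution, and they support a data-driven power empirically.

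We allow an arbitrary smooth curve and count the families it loses, in the spirit of the deficiency of Hodges and Lehmann (1970). Classical second-order losses of information are bounded (Efron, 1975), and Corenflos (2026) finds an iterated-logarithm price of anytime validity for log-optimal e-processes. The loss here has order $n^{1/3}$, and we find its exact constant. We know of no earlier determination of either the order or the constant.

A related cube-root lower bound was obtained by Liu (2026) for online conformal prediction under a hard coverage constraint. Both problems trade the size of a reserve against the cost of keeping it nonnegative. Our constraint involves only expectations, so the reserve has to be extracted from an optimal stopping problem. Its fluctuations can be chosen by the statistician, and are forced only by ignorance of $a/b$.

\section{Methods}

\subsection{Evidence functions: definitions and notation}

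Let $Y_1,Y_2,\dots$ be independent families with common law $g$ on a finite set $\mathcal Y$, and let $\cF_n$ be generated by the first $n$. One family has composite log-likelihood $cl(\theta;y)$ and score $u(\theta;y)$, where $\theta$ lies in a compact interval $\Theta$. Primes denote derivatives in the parameter. Conditions A1--A3 of Appendix~\ref{app:reg} require that $cl$ be smooth, that $u'<0$, and that the score be nondegenerate.

Let $\cG$ consist of the strictly positive laws $g$ for which $E_gu(\theta;Y)=0$ has a root $\theta_g$ in the interior of $\Theta$. With $u$ and $u'$ evaluated at $\theta_g$, put
\[
a=-E_gu',\qquad b=E_gu^2,\qquad \eta_g=a/b,\qquad G=a^2/b .
\]
Thus $\eta_g$ is the robust adjustment factor and $G$ is the Godambe information per family. Define
\[
\xi^0=-\frac{u'}{a}-\frac{u^2}{b},\qquad
\xi=\xi^0-\frac{E_g(\xi^0u)}{b}\,u,\qquad
\gamma(g)=(E_g\xi^2)^{1/2}.
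\]
The function $\xi$ is orthogonal to $1$ and to $u$. It is the efficient influence function for $\log(a/b)$ when $\theta_g$ is known.

An \emph{evidence function} is a sequence of positive curves $L_n(\theta)=L_n(\theta;Y_1,\dots,Y_n)$, twice differentiable in $\theta$, with $L_0\equiv1$. It need not be built from the composite likelihood. Write $\ell_n=\log L_n$. We call $L$ \emph{exact} if
\begin{equation}\label{eq:exact}
E_g\{L_\tau(\theta)/L_\tau(\theta_g)\}\le1
\end{equation}
for all $g\in\cG$, all $\theta\in\Theta$ and all bounded stopping times $\tau$. Lemma~\ref{lem:equiv} shows that this is equivalent to the universal bound for pooled, optionally stopped studies.

The \emph{information} and the \emph{deficiency} of $L$ are
\[
I_n(g)=-E_g\ell_n''(\theta_g),\qquad D_n(g)=n-I_n(g)/G .
\]
For an exact $L$, the expected log evidence for $\theta_g$ over $\theta_g+\Delta$ is $I_n\Delta^2/2+o(\Delta^2)$ as $\Delta\to0$. So $D_n$ is the number of families lost in resolving small effects, relative to the composite likelihood with $a/b$ known.

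\subsection{Exact composite likelihood inference in the likelihood paradigm}

Theorem~\ref{thm:lower} limits every exact evidence function. The bound holds at each $g$ separately, so it cannot be evaded by tuning the method to one distribution.

\begin{thm}\label{thm:lower}\normalfont
Assume A1--A3 and let $L$ be exact. For every $g\in\cG$ the following hold.
\begin{enumerate}
\item[(a)] $D_n(g)\ge0$ for all $n$.
\item[(b)] $\displaystyle\limsup_{n\to\infty}n^{-1/3}D_n(g)\ge\{3\gamma(g)/2\}^{4/3}$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Consider the estimated adjustment $\hat a/\hat b$, capped at a constant larger than $\eta_g$ and set to zero when undefined. The delta method gives $D_n(g)=O(1)$, and the same is true after any correction by a factor $1+O(1/n)$. If $\gamma(g)>0$, Theorem~\ref{thm:lower} shows that no such correction is exact. By Lemma~\ref{lem:equiv}, none satisfies even a bound $C/k$ under stopping and pooling.

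Theorem~\ref{thm:upper} shows that the constant is best possible, and that the two performance properties of Baskurt and Strug can be kept.

\begin{thm}\label{thm:upper}\normalfont
Assume A1--A3. The evidence function of Section~\ref{sec:con}, which does not depend on $g$, has the following properties.
\begin{enumerate}
\item[(a)] It is exact. For every $g\in\cG$ and $\theta\ne\theta_g$, $L_n(\theta_g)/L_n(\theta)\to\infty$ almost surely.
\item[(b)] For every $g\in\cG$ with $\gamma(g)>0$,
\[
\limsup_{n\to\infty}n^{-1/3}D_n(g)=\{3\gamma(g)/2\}^{4/3}.
\]
\item[(c)] For such $g$, and for $c\neq0$, $k>1$ and $c^*=|c|\sqrt G$,
\[
P_g\left\{\frac{L_n(\theta_g+c/\sqrt n)}{L_n(\theta_g)}\ge k\right\}\to\Phi\left(-\frac{c^*}{2}-\frac{\log k}{c^*}\right),
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Constructing the optimal adjustment}\label{sec:con}

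Each family receives a power function $\eta_i(v)$, chosen before the family is observed. It contributes $\int^\theta\eta_i(v)u(v;Y_i)\,dv$ to $\ell_n(\theta)$, with any fixed lower limit. Families are assigned, again before being observed, to one of two streams.

\paragraph{The safe stream.} Let $a_0=\min(-u')$ and $u_0=\max|u|$ over $\Theta\times\mathcal Y$. A safe family receives the constant power $\eta_0=a_0/(2u_0^2)$. Put $c_0=\eta_0a_0/4$.

\paragraph{The main stream.} Label its families $X_1,X_2,\dots$. Epoch $j\ge0$ consists of the indices $n_j<i\le n_{j+1}$, where $n_j=j^{100}$. Within epoch $j$ write $N=n_j$, and let $\hat g$ be the empirical law of $X_1,\dots,X_N$. Hats denote quantities computed at $\hat g$.

The epoch is \emph{active} if $j\ge1$, $\hat g\in\cG$, $\min_y\hat g(y)\ge1/j$ and $\hat\gamma\ge1/j$. In an active epoch put
\[
\mu=(3\hat\gamma^4N/16)^{1/6},\qquad \nu=\frac{\hat\gamma^2}{4\mu^2},\qquad h=N^{-0.45},\qquad\kappa=N^{0.2}.
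\]
The power is steered by a reflected cumulative sum $V_i$, of the kind introduced by Page (1954). It starts at $V_0=0$ and is carried across epochs:
\begin{gather*}
s_i=V_{i-1}/\mu,\qquad F_i=\sum_{N<l\le i}(s_l-1),\qquad \nu_i=\nu\{1+j^{-1}\operatorname{sgn}(F_{i-1})\},\\
V_i=\left|V_{i-1}+\frac{\hat\xi(X_i)-\nu_i}{2\mu}\right|,\qquad d_i=\nu-\nu_is_i,\qquad\hat\delta_i=d_i+d_i^2 .
\end{gather*}
The sum $F$ restarts from zero in each epoch. Let $\omega$ be a smooth density supported in $(1,2)$, and let $\chi(x)=\int1\{x\le r\}\omega(r)\,dr$. Family $X_i$ receives the power
\[
(1-\hat\delta_i)\{\hat\eta+\hat\lambda(v-\hat\theta)\}\,\chi(|v-\hat\theta|/h),
\qquad
\hat\lambda=-\hat a^{-1}E_{\hat g}(\hat\eta u''+3\hat\eta^2uu'+\hat\eta^3u^3),
\]
where the last expectation is evaluated at $\hat\theta$. In an inactive epoch $V$ is unchanged, and the power, $s_i$ and $d_i$ are zero.

\paragraph{The assignment rule.} Put $U(v;y)=\{\hat\eta+\hat\lambda(v-\hat\theta)\}u(v;y)$. Given $p\in\cG$, $\theta\in\Theta$ and $r\in[1,2]$, let $v_0$ and $v_1$ be the points of $[\hat\theta-rh,\hat\theta+rh]$ nearest to $\theta_p$ and $\theta$. Let $\Delta_j=v_1-v_0$, and define
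\begin{gather*}
x_i(y)=(1-\hat\delta_i)\int_{v_0}^{v_1}U(v;y)\,dv,\qquad
\zeta_i(y)=\tfrac12\hat G\,[s_i\hat\xi(y)+\kappa\{\hat g(y)-p(y)\}],\\
\beta_i=\Delta_j^2\zeta_i(X_i)-\log\sum_yp(y)\exp\{x_i(y)+\Delta_j^2\zeta_i(y)\}.
\end{gather*}
All three are zero in an inactive epoch. Let
\[
W_t=\sup\Big\{-(\theta-\theta_p)^{-2}\sum_{i\le t}\beta_i\Big\},
\]
where the supremum is over $p$, $\theta\ne\theta_p$, $r$ and the possible values of $X_t$. Thus $W_t$ depends only on $X_1,\dots,X_{t-1}$. After $t-1$ main families, arrivals go to the safe stream until its total size $S$ satisfies
\begin{equation}\label{eq:rule}
c_0S\ge W_t+t^{1/4}.
\end{equation}
The next arrival is then $X_t$.

The proof shows that $V_i^2$ is the reserve and that only $o(n^{1/3})$ safe families are expected. Holding the reserve accounts for two thirds of the loss, and varying the power accounts for the rest.

\section{Application to sibships with a binary trait}

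Let $Y$ be the number affected among $m$ exchangeable siblings, and let $\theta$ be the log odds of disease. Working independence gives $cl(\theta;y)=\theta y-m\log(1+e^\theta)$. Every $g\in\cG$ has correctly specified margins, so the lower bound here is due to unknown dependence alone.

Let $z$ be the standardized count. Then $\xi=1-z^2+(Ez^3)z$, so
\[
\gamma^2=Ez^4-(Ez^3)^2-1 .
\]
This is zero for singletons. It is positive for $m\ge2$, since a quadratic cannot vanish at three points. Independent siblings give $\gamma^2=2-2/m$ at every prevalence. A loss is therefore incurred even when the working model is true. For sib pairs, $\gamma^2=4g(0)g(1)g(2)/(\operatorname{var}Y)^3$.

Table~\ref{tab} gives some values. Its last row uses the baseline log odds and the sibling odds ratio from the simulations of Baskurt and Strug.

\begin{table}[h]\centering
\caption{The smallest possible value of $\limsup n^{-1/3}D_n$.}\label{tab}
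\begin{tabular}{lcc}\toprule
Sibship & $\gamma^2$ & $(3\gamma/2)^{4/3}$\\\midrule
$m=2$, independent & 1.00 & 1.72\\
$m=5$, independent & 1.60 & 2.35\\
$m=12$, independent & 1.83 & 2.57\\
$m=2$, $\theta=-2.38$, odds ratio 3 & 1.45 & 2.20\\\bottomrule
\end{tabular}
\end{table}

The theorems also cover the slope of an additive logistic model with a fixed intercept. There $Y$ records the genotypes and phenotypes of a family of bounded size carrying at least one minor allele, and $\theta_g$ is the pseudo-true slope.

\section{Summary}

Under A1--A3, an adjusted composite likelihood can be given the universal bound of a real likelihood, including its stability under stopping and pooling. Where $\gamma>0$, the least possible loss is $(3\gamma/2)^{4/3}n^{1/3}$ families, in the sense of the upper limit. Small sample corrections of relative size $1/n$ are therefore too small to achieve exactness.

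The results have limits. They concern a scalar parameter, and do not treat profile composite likelihoods. They measure information by curvature at the true value. The lower bound applies along the sequence of sample sizes, and does not exclude a smaller loss at one preassigned size. Finally, the tuning exponents were chosen to simplify the proof. The construction establishes sharpness and is not proposed for studies of realistic size.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Baskurt, Z. and Strug, L. (2016). A composite likelihood ratio approach to the analysis of correlated binary data in genetic association studies. arXiv:1611.05302.
\item Chugg, B., Ramdas, A. and Gr\"unwald, P. (2026). E-values as statistical evidence: a comparison to Bayes factors, likelihoods, and p-values. arXiv:2603.24421.
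\item Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.
\item Dey, N., Martin, R. and Williams, J. P. (2024). Generalized universal inference on risk minimizers. arXiv:2402.00202.
\item Efron, B. (1975). Defining the curvature of a statistical problem. \emph{Ann. Statist.} 3, 1189--1242.
\item Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. \emph{J. R. Statist. Soc. B} 86, 1091--1128.
\item Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41, 783--801.
\item Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5, 278--291.
\item Kingman, J. F. C. (1964). A martingale inequality in the theory of queues. \emph{Proc. Camb. Phil. Soc.} 60, 359--361.
\item Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.
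\item Nguyen, H. D. (2020). Universal inference with composite likelihoods. arXiv:2009.00848.
\item Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.
\item Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
\item Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.
\item Royall, R. (1997). \emph{Statistical Evidence: A Likelihood Paradigm}. Chapman and Hall.
\item Royall, R. (2000). On the probability of observing misleading statistical evidence. \emph{J. Amer. Statist. Assoc.} 95, 760--768.
\item Royall, R. and Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. \emph{J. R. Statist. Soc. B} 65, 391--404.
\item Wang, H. and Ramdas, A. (2026). M-estimation with e-statistics. arXiv:2605.30485.
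\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci.} 117, 16880--16890.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Statist. Soc. B} 86, 1--27.
\end{list}

\newpage
\section*{Supplemental Material}
\appendix
\section{Proofs of Theorems 1 and 2}

\subsection{Regularity conditions and two lemmas}\label{app:reg}

\begin{enumerate}
\item[A1.] The families are independent and identically distributed on a finite set $\mathcal Y$, and $\Theta\subset\mathbb R$ is a compact interval.
\item[A2.] For each $y$, $cl(\cdot;y)$ is four times continuously differentiable, and $u'(\cdot;y)<0$ on $\Theta$.
\item[A3.] There is no $\theta$ at which $u(\theta;y)=0$ for all $y$.
\end{enumerate}

Both lemmas are elementary. The linear algebra in the second is the one-observation case of the description of unbiased estimators of zero in Hoeffding (1977).

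\begin{lemma}\label{lem:equiv}\normalfont
If $L$ is exact, the product of the ratios $L_\tau(\theta)/L_\tau(\theta_g)$ from independent studies with a common $\theta_g$ and bounded stopping rules obeys \eqref{eq:ub}. Conversely, suppose that for each $g$, $\theta$ and bounded $\tau$ there is a constant $C$ such that the product of any number of independent copies of this ratio is at least $k$ with probability at most $C/k$, for all $k>1$. Then $L$ is exact.
\end{lemma}
\begin{proof}
The first claim is Markov's inequality. For the second, the ratio takes finitely many values, so it is bounded by some $B>1$. Let $e$ be its mean. Integrating the tail bound for $J$ copies gives $e^J\le1+CJ\log B$ for every $J$. Hence $e\le1$.
\end{proof}

\begin{lemma}\label{lem:struct}\normalfont
Let $L$ be exact and $g\in\cG$. There are predictable $\eta_i$ with $\ell_n'(\theta_g)=\sum_{i\le n}\eta_iu(\theta_g;Y_i)$. For every $p\in\cG$ with $\theta_p=\theta_g$ and every bounded $\tau$,
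\begin{equation}\label{eq:second}
E_p\sum_{i\le\tau}\{a(p)\eta_i-b(p)\eta_i^2\}\ge0 .
\end{equation}
Moreover $D_n(g)=E_g\sum_{i\le n}\delta_i$, where $\delta_i=1-\eta_i/\eta_g$.
\end{lemma}
\begin{proof}
For any $p\in\cG$, the left side of \eqref{eq:exact} under $p$ is maximized at $\theta_p$. At that point,
\[
E_p\ell'_\tau=0,\qquad E_p\{\ell''_\tau+(\ell'_\tau)^2\}\le0 .
\]
Compare $\tau=i-1$ with the rule that takes one more family after one specified history. This shows that, after each history, $\ell_i'-\ell_{i-1}'$ has mean zero under $p$.

The vector $u(\theta;\cdot)$ takes both signs at $\theta_g$, and hence at all nearby $\theta$. For such $\theta$, the positive laws with root $\theta$ span the hyperplane orthogonal to $u(\theta;\cdot)$. Therefore $\ell_i'(\theta)-\ell_{i-1}'(\theta)=\eta_i(\theta)u(\theta;Y_i)$ with $\eta_i(\theta)$ predictable. Dividing by a nonzero coordinate of $u$ shows that $\eta_i(\cdot)$ is differentiable at $\theta_g$.

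Put $\eta_i=\eta_i(\theta_g)$. If $\theta_p=\theta_g$, then
\[
E_p\ell''_\tau=-a(p)E_p\sum_{i\le\tau}\eta_i,\qquad E_p(\ell'_\tau)^2=b(p)E_p\sum_{i\le\tau}\eta_i^2 .
\]
Both remaining claims follow.
\end{proof}

\subsection{Proof of Theorem 1}\label{app:lower}

Unmarked expectations are under $g$. Put
\[
A_t=\sum_{i\le t}(\delta_i-\delta_i^2),\qquad C_t=E\sum_{i\le t}\delta_i^2 .
\]
With $p=g$, \eqref{eq:second} says that $EA_\tau\ge0$. In particular $D_t\ge C_t\ge0$, which proves (a).

For (b) we may assume that $\gamma>0$ and that $K=\limsup n^{-1/3}D_n$ is finite. Let $K_0=\liminf n^{-1/3}C_n$, so $0\le K_0\le K$. From now on $n\to\infty$ along a sequence on which $n^{-1/3}C_n\to K_0$.

\paragraph{Step 1: a nonnegative reserve.}
We use a Snell envelope, as Ramdas et al.\ (2020) do for e-processes. Define $B_n=A_n$ and $B_t=\min\{A_t,E(B_{t+1}\mid\cF_t)\}$. Then $B$ is a submartingale with $B_0=\min_{\tau\le n}EA_\tau=0$. Its martingale part $M$ satisfies $M_t\le B_t\le A_t$. Hence
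\[
R_t=A_t-M_t\ge0,\qquad ER_t=D_t-C_t\qquad(t\le n).
\]
Let $\sigma_i^2=\operatorname{var}(M_i\mid\cF_{i-1})$, $\Lambda=n^{0.95}$ and $\tilde\sigma_i=\sigma_i1\{R_{i-1}\le\Lambda\}$.

\paragraph{Step 2: the reserve must fluctuate.}
We show that
\begin{equation}\label{eq:noise}
E\sum_{i\le n}\tilde\sigma_i\ge\{\gamma-o(1)\}n .
\end{equation}
Let $\epsilon=n^{-0.55}$ and $p=g(1-\epsilon\xi/\gamma)$. For large $n$, $p\in\cG$ and $\theta_p=\theta_g$. Also
\[
a(p)/a-b(p)/b=E_p\xi^0=-\epsilon\gamma .
\]
Dividing \eqref{eq:second} by $G$ therefore gives
\begin{equation}\label{eq:tilt}
\frac{b(p)}{b}\,E_pA_\tau\ge\epsilon\gamma\,E_p\sum_{i\le\tau}(1-\delta_i),\qquad \frac{b(p)}b=1+O(\epsilon).
\end{equation}

Let $Z_t=\prod_{i\le t}p(Y_i)/g(Y_i)$. Let $\tau$ be the first $t$ at which $R_t>\Lambda$, or $|Z_t-1|>n^{-0.01}$, or $t=n$. Then $Z_t=1+o(1)$ uniformly for $t\le\tau$. The increments of $\log Z_t$ are $O(\epsilon)$ and have mean $O(\epsilon^2)$. By the inequalities of Hoeffding and Markov,
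\[
\pi:=P(\tau<n)\le ER_\tau/\Lambda+O(n^{-2}).
\]
By Cauchy--Schwarz,
\[
ER_\tau=EA_\tau\le D_n-E\sum_{\tau<i\le n}\delta_i\le D_n+(n\pi C_n)^{1/2}.
\]
Together these give $ER_\tau=O(n^{4/3}/\Lambda)=o(\epsilon n)$ and $\pi\to0$.

Since $E\sum_{i\le n}|\delta_i|\le(nC_n)^{1/2}=o(n)$, the right side of the inequality in \eqref{eq:tilt} is $\epsilon\gamma n\{1+o(1)\}$. On the left, $E_pA_\tau=E(Z_\tau R_\tau)+E(Z_\tau M_\tau)$, and the first term is $o(\epsilon n)$. The second is
\[
E\sum_{i\le\tau}Z_{i-1}E\{-\epsilon\gamma^{-1}\xi(Y_i)(M_i-M_{i-1})\mid\cF_{i-1}\}
\le\{1+o(1)\}\,\epsilon\,E\sum_{i\le\tau}\sigma_i .
\]
As $i\le\tau$ implies $R_{i-1}\le\Lambda$, this proves \eqref{eq:noise}.

\paragraph{Step 3: fluctuations have a cost.}
Fix an integer $J$ and put $t_j=\lfloor jn/J\rfloor$. For one block $t_{j-1}<i\le t_j$, let $\langle\cdot\rangle$ denote expectation averaged over $i$. We claim that
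\begin{equation}\label{eq:block}
\langle\tilde\sigma_i\rangle^4\le4\langle R_{i-1}\rangle^2\langle\delta_i^2\rangle+o(1).
\end{equation}
Note that $\langle R_{i-1}\rangle=O(n^{1/3})$, while $\langle\delta_i^2\rangle$ and $\langle\delta_i\rangle$ are $O(n^{-2/3})$.

Let $g_0=\min_yg(y)$ and $\Lambda_1=(\Lambda+1)/g_0$. Let $f$ be the convex function on $[0,\infty)$ with $f(0)=0$ and derivative $\frac32\min(x,\Lambda_1)^{1/2}$. Put
\[
q_i=\min(R_{i-1},\Lambda_1)^{1/2},\qquad w_i=q_i+\tfrac12+g_0^{-1/4}\tilde\sigma_i^{1/2}.
\]
The conditional mean of $R_i$ is $m_i=R_{i-1}+\delta_i-\delta_i^2\le R_{i-1}+\frac14$. Each outcome has probability at least $g_0$, so $R_i\le m_i/g_0$ and $|R_i-m_i|\le\sigma_i/\sqrt{g_0}$. If $R_{i-1}\le\Lambda$, the second derivative of $f$ is therefore at least $3/(4w_i)$ between $m_i$ and $R_i$. Taylor's theorem in that case, and Jensen's inequality otherwise, give
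\[
E\{f(R_i)\mid\cF_{i-1}\}\ge f(m_i)+\frac{3\tilde\sigma_i^2}{8w_i}
\ge f(R_{i-1})+\frac32q_i(\delta_i-\delta_i^2)+\frac{3\tilde\sigma_i^2}{8w_i}.
\]

Sum over the block. Both $Ef(R_{t_j})$ and $E\sum q_i\delta_i^2$ are $O(\Lambda^{1/2}n^{1/3})=o(n^{5/6})$. Write $\bar q=\langle q_i\rangle=O(n^{1/6})$, so that $\bar q\langle\delta_i\rangle=O(n^{-1/2})$. We obtain
\begin{align*}
\langle\tilde\sigma_i^2/w_i\rangle&\le-4\langle(q_i-\bar q)\delta_i\rangle+o(n^{-1/6})\\
&\le4(\langle R_{i-1}\rangle-\bar q^2)^{1/2}\langle\delta_i^2\rangle^{1/2}+o(n^{-1/6})=O(n^{-1/6}).
\end{align*}
By Cauchy--Schwarz,
\[
\langle\tilde\sigma_i\rangle^2\le\langle\tilde\sigma_i^2/w_i\rangle\big(\bar q+\tfrac12+g_0^{-1/4}\langle\tilde\sigma_i\rangle^{1/2}\big).
\]
This shows first that $\langle\tilde\sigma_i\rangle=O(1)$, and then that
\[
\langle\tilde\sigma_i\rangle^2\le4\bar q(\langle R_{i-1}\rangle-\bar q^2)^{1/2}\langle\delta_i^2\rangle^{1/2}+o(1)
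\le2\langle R_{i-1}\rangle\langle\delta_i^2\rangle^{1/2}+o(1).
\]
Squaring proves \eqref{eq:block}.

\paragraph{Step 4: combining the blocks.}
In block $j$, $ER_{i-1}\le(K-K_0)(jn/J)^{1/3}+o(n^{1/3})$. By \eqref{eq:noise}, Jensen's inequality and \eqref{eq:block},
\[
\gamma^4\le4(K-K_0)^2\,n^{-1/3}\sum_{j=1}^J(j/J)^{2/3}(C_{t_j}-C_{t_{j-1}})+o(1).
\]
Sum by parts, using $n^{-1/3}C_n\to K_0$ and $n^{-1/3}C_{t_j}\ge K_0(j/J)^{1/3}-o(1)$. Letting $n\to\infty$ and then $J\to\infty$ gives
\[
\gamma^4\le4(K-K_0)^2K_0\Big\{1-\int_0^1x^{1/3}\,d(x^{2/3})\Big\}
=\frac43(K-K_0)^2K_0\le\frac{16}{81}K^3 .
\]
Thus $K\ge(3\gamma/2)^{4/3}$. \qed

\subsection{Proof of Theorem 2}\label{app:upper}

\paragraph{Step 1: proof of (a).}
By A3 and compactness, $\hat b$ is at least a constant times $1/j$ in an active epoch. On every path, therefore, the powers and the quantities $\hat\xi$, $V_i$, $s_i$, $d_i$ and $\zeta_i$ of epoch $j$ are bounded by a fixed polynomial in $j$.

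The range of integration in $x_i$ is degenerate or lies between $\theta_p$ and $\theta$. On it, $E_pu(v;Y)=O(|\theta-\theta_p|)$. Hoeffding's lemma shows that $|\beta_i|/(\theta-\theta_p)^2$ is also bounded by a polynomial in $j$, uniformly in $p$, $\theta$ and $r$. So $W_t$ is finite and the main stream is infinite. Because assignment is predictable, the $X_i$ are independent with the same law as the $Y_i$.

Let $S_n$ and $T_n=n-S_n$ be the sizes of the two streams after $n$ families. For a safe family put $x=\eta_0\{cl(\theta;Y)-cl(\theta_p;Y)\}$. Concavity and Hoeffding's lemma give
\[
\log E_pe^x\le\tfrac12(\eta_0^2u_0^2-\eta_0a_0)(\theta-\theta_p)^2=-c_0(\theta-\theta_p)^2 .
\]
Multiply the factors $e^x/E_pe^x$ of the safe families and the factors $\exp\{x_i(X_i)+\beta_i\}$ of the main families. The product $M_n^r$ is a positive martingale with mean one under $p$.

Let $\ell_n^r$ be the log curve with $\chi$ replaced by the indicator of $[0,r]$. By \eqref{eq:rule},
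\[
\ell_n^r(\theta)-\ell_n^r(\theta_p)\le\log M_n^r-T_n^{1/4}(\theta-\theta_p)^2 .
\]
Since $\ell_n=\int\ell_n^r\,\omega(r)\,dr$, Jensen's inequality gives
\[
\frac{L_n(\theta)}{L_n(\theta_p)}\le\exp\{-T_n^{1/4}(\theta-\theta_p)^2\}\int M_n^r\,\omega(r)\,dr .
\]
The integral is a positive martingale with mean one, so $L$ is exact. It is also almost surely bounded, and $T_n\to\infty$. This proves (a).

\paragraph{Step 2: typical epochs.}
Fix the true law $g$, with $\gamma=\gamma(g)>0$. Write $\Ot(x)$ for a quantity bounded in absolute value by $Cx(\log N)^C$. Write $O_*(1)$ for a quantity bounded by one random variable with finite moments of all orders. These bounds may depend on $g$, but not on time, $p$, $\theta$ or $r$. Norms are Euclidean, and $e_y$ is the point mass at $y$.

We claim that the following hold in epoch $j$, except with probability smaller than any power of $1/j$.
\begin{enumerate}
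\item[(i)] $\|\hat g-g\|=\Ot(N^{-1/2})$.
\item[(ii)] $V_i/\mu=\Ot(1)$ for $n_j\le i\le n_{j+1}$.
\item[(iii)] Over any $l$ consecutive indices of the epoch, the sums of $e_{X_i}-\hat g$, of $s_i\hat\xi(X_i)$ and of $\{\hat\xi(X_i)-\nu_i\}^2-\hat\gamma^2$ are $\Ot(\sqrt l)$.
\end{enumerate}
Claim (i) is Hoeffding's inequality. For large $j$ it implies that the epoch is active, and that $\hat\theta,\hat\eta,\hat\lambda,\hat G,\hat\xi,\hat\gamma$ are within $\Ot(N^{-1/2})$ of their values at $g$. The index of the last epoch violating (i) is $O_*(1)$.

For (ii) we use the argument of Kingman (1964). Let $\bar\mu_j$ and $\bar\nu_j$ be $\mu$ and $\nu$ with $\gamma$ in place of $\hat\gamma$. For $i$ in epoch $j$ define the independent variables
\[
\psi_i=\{\xi(X_i)-(1-2/j)\bar\nu_j\}/(2\bar\mu_j).
\]
Since $\bar\nu_j/j\asymp N^{-1/3-0.01}$, claim (i) implies $V_i\le\max(V_{i-1}+\psi_i,1)$ for large $j$. For $0\le x\le1/\bar\mu_j$,
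\[
\log Ee^{x\psi_i}=\frac{x\gamma^2}{8\bar\mu_j^3}\big[-(1-2/j)+x\bar\mu_j\{1+O(\bar\mu_j^{-2})\}\big].
\]
For $j$ beyond some $j_0$, this is nonpositive whenever $x\le x_j^*=(1-3/j)/\bar\mu_j$, and $x_j^*$ decreases in $j$.

For $t$ in epoch $j\ge j_0$, put $Q_t=\max_{n_{j_0}\le l\le t}\sum_{l<i\le t}\psi_i$. The maximal inequality for nonnegative supermartingales, applied backwards from $t$, gives $P(Q_t\ge y)\le e^{-x_j^*y}$. Iterating the bound on $V_i$, and using the polynomial bounds for the early epochs, gives $V_t\le Q_t+O_*(1)$. This proves (ii), and also
\begin{equation}\label{eq:V}
EV_t^2\le\{2+o(1)\}\bar\mu_j^2 .
\end{equation}

In (iii), truncate $s_i$ at the bound in (ii). Given (i), the summands are then $\Ot(1)$ with conditional means $\Ot(N^{-1/2})$, and $l\le N$ for large $j$. Azuma's inequality and a union bound prove (iii).

Call an epoch \emph{good} if (i)--(iii) hold and $j$ exceeds a sufficiently large constant. The index $J$ of the last epoch that is not good is $O_*(1)$. By Step 1, the epochs up to $J$ contribute $O_*(1)$ to each of the sums below.

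\paragraph{Step 3: the reserve and the feedback.}
Squaring the recursion for $V_i$ gives
\[
V_i^2-V_{i-1}^2=d_i+s_i\hat\xi(X_i)+\frac{\{\hat\xi(X_i)-\nu_i\}^2-\hat\gamma^2}{4\mu^2}.
\]
In a good epoch $d_i=\Ot(N^{-1/3})$, and by (iii)
\begin{equation}\label{eq:tele}
\sum_{t_1<i\le t_2}\{d_i+s_i\hat\xi(X_i)\}=V_{t_2}^2-V_{t_1}^2+\Ot(N^{1/6}).
\end{equation}
Over $l=\lceil N^{0.7}\rceil$ consecutive indices it follows that $\sum d_i=\Ot(N^{0.35})$. If $F_{i-1}>0$ throughout, this reads
\[
(1+1/j)\sum s_i=l+\Ot(N^{0.684}).
\]
As $l/j\ge N^{0.69}$, we get $\sum(s_i-1)<0$. Likewise $\sum(s_i-1)>0$ if $F_{i-1}<0$ throughout. Split any initial part of an excursion of $F$ into such stretches and at most $l$ other indices. By (ii),
\begin{equation}\label{eq:F}
F_t=\Ot(N^{0.7})\quad\text{throughout a good epoch.}
\end{equation}

\paragraph{Step 4: expansion for one family.}
Work in a good epoch, and put $\rho=\|p-\hat g\|$ and $H=U'+U^2$. At $\hat\theta$, the definitions of $\hat\eta$ and $\hat\lambda$ give
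\[
E_{\hat g}U^2=-E_{\hat g}U'=\hat G,\qquad E_{\hat g}(H'+HU)=0 .
\]
Let $\alpha=E_{\hat g}(HU)/\hat G$, evaluated at $\hat\theta$. At that point $H-\alpha U$ equals $-\hat G\hat\xi$, and its derivative has mean zero under $\hat g$. Hence
\begin{equation}\label{eq:H}
E_pH(v)=\alpha E_pU(v)-\hat G\,E_p\hat\xi+O(|v-\hat\theta|^2+\rho|v-\hat\theta|).
\end{equation}

Abbreviate $\Delta=\Delta_j$ and $\delta=\hat\delta_i$, so $|\Delta|\le4h$ and $\delta=\Ot(N^{-1/3})$. Taylor expansion at $v_0$ gives
\begin{align*}
e^{x_i+\Delta^2\zeta_i}=1&+\Delta(1-\delta)U+\tfrac12\Delta^2\{(1-\delta)H-(\delta-\delta^2)U^2+2\zeta_i\}\\
&+\Delta^3\{\tfrac16(H'+HU)+(1-\delta)U\zeta_i+O(\delta)\}+O\{\Delta^4(1+\|\zeta_i\|^2)\}.
\end{align*}
If $\Delta\ne0$, then $v_0$ lies between $\theta_p$ and $v_1$. As $u$ is decreasing, $\Delta E_pU(v_0)=-|\Delta|\,|E_pU(v_0)|$. This negative term absorbs the term $O(\Delta^2|E_pU(v_0)|)$ that arises from \eqref{eq:H}. For the other terms, at $v_0$,
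\begin{gather*}
E_pU^2=\hat G+O(h+\rho),\qquad E_p(H'+HU)=O(h+\rho),\qquad E_p\hat\xi=O(\rho),\\
E_p(U\zeta_i)=\Ot(h+\kappa\rho),\qquad\|\zeta_i\|=\Ot(1+\kappa\rho).
\end{gather*}
The fourth estimate uses the orthogonality of $\hat\xi$ and $U(\hat\theta)$ under $\hat g$. Using $\log x\le x-1$, we obtain
\[
\log E_pe^{x_i+\Delta^2\zeta_i}\le\Delta^2\big[E_p\zeta_i-\tfrac12\hat G(\delta-\delta^2+E_p\hat\xi)
+\Ot(N^{-0.78}+N^{-0.25}\rho+N^{-0.5}\rho^2)\big].
\]
The error in the bracket is at most $\frac14\hat G\kappa\rho^2+\Ot(N^{-0.7})$. Also $\delta-\delta^2=d_i+\Ot(N^{-1})$. Substituting the definition of $\zeta_i$ gives
\begin{equation}\label{eq:beta}
\begin{split}
\beta_i\ge\tfrac12\hat G\Delta_j^2\big[&d_i+s_i\hat\xi(X_i)-(s_i-1)E_p\hat\xi\\
&+\kappa(\hat g-p)^{\mathsf T}(e_{X_i}-\hat g)+\tfrac12\kappa\rho^2-\Ot(N^{-0.7})\big].
\end{split}
\end{equation}

\paragraph{Step 5: the safe stream is small.}
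Sum \eqref{eq:beta} over the first $l=t-N$ indices of a good epoch. By (iii), the inner products sum to at least $-\frac14\kappa l\rho^2-\Ot(\kappa)$. Put $\bar\rho=\|p-g\|$, which is within $\Ot(N^{-1/2})$ of $\rho$. Then \eqref{eq:tele}, \eqref{eq:F} and (i) give
\[
\sum_{N<i\le t}\beta_i\ge\tfrac12G\Delta_j^2\big[V_t^2-V_N^2+\tfrac19\kappa l\bar\rho^{\,2}-\Ot(N^{0.7}\bar\rho+N^{0.3})\big].
\]

We add these bounds over the epochs after $J$. Between successive epochs, $h$ falls by order $N^{-0.46}$ while $\hat\theta$ moves by $\Ot(N^{-1/2})$. The windows are therefore nested. As $|\Delta_j|$ is the length of the part of the window between $\theta_p$ and $\theta$,
\[
(\theta-\theta_p)^2\ge\Delta_{J+1}^2\ge\Delta_{J+2}^2\ge\cdots .
\]
By summation by parts, the terms in $V^2$ total at least $-\frac12G(\theta-\theta_p)^2V_{n_{J+1}}^2$.

A completed epoch has $\kappa l\ge N^{1.19}$. Its term in $\bar\rho^{\,2}$ thus absorbs the term $\Ot(N^{0.7}\bar\rho)$ of the next epoch, with remainder $\Ot(N^{0.21})$. In epoch $J+1$ that linear term is $O_*(1)$.

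There are $O(t^{0.01})$ epochs up to time $t$. Changing the value of $X_t$ changes the sum by at most $2\Delta_j^2\|\zeta_t\|=\Delta_j^2\,\Ot(N^{0.2})$. Consequently $W_t\le O_*(1)+O(t^{0.32})$, and \eqref{eq:rule} gives
\begin{equation}\label{eq:S}
S_n\le O_*(1)+O(n^{0.32}).
\end{equation}

\paragraph{Step 6: proof of (b).}
Let $\delta_i$ be the quantity of Lemma~\ref{lem:struct} for the main family $X_i$. In an active epoch put $z=\sum_yg(y)\hat\xi(y)$. In a good epoch write
\[
\hat\eta+\hat\lambda(\theta_g-\hat\theta)=\eta_g(1-\varepsilon).
\]
Both $z$ and $\varepsilon$ are $\Ot(N^{-1/2})$. Directly, $E_gH(\theta_g)=-G(\varepsilon-\varepsilon^2)$. Comparing with \eqref{eq:H} at $p=g$ and $v=\theta_g$ shows that $\varepsilon=z+\Ot(N^{-1})$. The factor $\chi$ equals one at $\theta_g$, so
\[
\delta_i=1-(1-\hat\delta_i)(1-\varepsilon)=d_i+d_i^2+z+\Ot(N^{-5/6}).
\]
Sum this using \eqref{eq:tele} and $zF_t=\Ot(N^{0.2})$:
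\[
\sum_{i\le n}\delta_i=V_n^2+\sum_{i\le n}d_i^2-\sum_{i\le n}s_i\{\hat\xi(X_i)-z\}+O_*(1)+O(n^{0.22}).
\]
The last sum, taken over active epochs, is a martingale with mean zero.

The first $n$ arrivals include $n-S_n$ main families, and $\sup_i|\delta_i|=O_*(1)$. Each safe family contributes the constant $1-\eta_0/\eta_g$. Lemma~\ref{lem:struct} and \eqref{eq:S} therefore give
\begin{equation}\label{eq:D}
D_n(g)=EV_n^2+E\sum_{i\le n}d_i^2+O(n^{0.32}).
\end{equation}

Put $K_1=(3\gamma^4/2)^{1/3}$. Then $2\bar\mu_j^2=K_1N^{1/3}$ and $\bar\nu_j^2=K_1N^{-2/3}/6$. By \eqref{eq:V}, $EV_n^2\le\{K_1+o(1)\}n^{1/3}$. In a good epoch of length $l$,
\[
d_i=\bar\nu_j\{1-s_i+\Ot(1/j)\},\qquad\sum(1-s_i)^2=\sum s_i^2-l-2F_{n_{j+1}} .
\]
By \eqref{eq:V} and \eqref{eq:F}, the expected sum of $d_i^2$ over epoch $j$ is at most $\{1+o(1)\}l\bar\nu_j^2$. The event that the epoch is not good is negligible here, by Steps 1 and 2. Since $n_{j+1}/n_j\to1$,
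\[
E\sum_{i\le n}d_i^2\le\{K_1/2+o(1)\}n^{1/3}.
\]
Now \eqref{eq:D} gives $\limsup n^{-1/3}D_n(g)\le3K_1/2=(3\gamma/2)^{4/3}$. Theorem~\ref{thm:lower} gives equality.

\paragraph{Step 7: proof of (c).}
Index the powers by order of arrival. They are uniformly $O_*(1)$. By (i), (ii), \eqref{eq:S} and dominated convergence,
\[
\frac1n\sum_{i\le n}E\sup_{|v-\theta_g|\le|c|/\sqrt n}|\eta_i(v)-\eta_g|^2\to0 .
\]
For such $v$, $E_gu(v;Y)=O(n^{-1/2})$. Separating the martingale part from the conditional means gives
\[
E\Big|\sum_{i\le n}\{\eta_i(v)-\eta_g\}u(v;Y_i)\Big|=o(\sqrt n)
\]
uniformly in $v$. Integrating from $\theta_g$ to $\theta_n=\theta_g+c/\sqrt n$,
\[
\ell_n(\theta_n)-\ell_n(\theta_g)=\frac ab\sum_{i\le n}\{cl(\theta_n;Y_i)-cl(\theta_g;Y_i)\}+o_p(1).
\]
By Taylor expansion and the central limit theorem, as in Theorem 1 of Baskurt and Strug (2016), the right side converges in law to the normal distribution with mean $-c^2G/2$ and variance $c^2G$. This proves (c). \qed

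\end{document}
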